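\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Fair Division for `At Most One' Preferences Without Twins:\\ Tight Bounds in Rank and Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When buyers have additive values and want at most one (AMO) of each item, maximizing Nash welfare is a convex program, but it need not yield a competitive equilibrium from equal incomes (CEEI). Kroer and Peysakhovich showed that it yields an approximate CEEI if every buyer has enough nearly identical `twins', as in large random low rank markets. We prove a guarantee that uses neither twins nor randomness. If the valuation matrix has rank at most $d\ge2$ and supplies are at most an integer $s$, the buyers' relative regrets satisfy $\sum_i \Reg_i^{(d-1)/2}\le 2s\cdot 8^{d-1}$. Thus the number of buyers with regret above $\eps$ is bounded independently of the size of the market. For $d\ge3$ the average regret of $N$ buyers is $O((s/N)^{2/(d-1)})$. For even $s$ dividing $N$ this is optimal up to an absolute constant. We also bound the average gain from misreporting by $O((s/N)^{2/(d-1)}+N^{-2/(d+1)})$ for $d\ge3$, and show that both terms are needed. Finally, reweighting at most $2s(24/\eps)^{d-1}$ buyers in the convex program brings the regret of every buyer down to $\eps$.
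\end{abstract}

\section{Introduction}
Course seats, recommendation slots and many other scarce goods are allocated without money to people who have no use for a second copy. Two rules are natural for such problems. Competitive equilibrium from equal incomes (CEEI) hands out equal budgets of artificial currency and finds prices that clear the market \cite{varian,budish}. Max Nash welfare maximizes the product of utilities. The first is envy-free but hard to compute in general, while the second is a convex program.

For unconstrained linear utilities the two rules agree, by the theorem of Eisenberg and Gale (EG) \cite{eg}. With `at most one' (AMO) constraints they do not. Kroer and Peysakhovich \cite{kp} showed that the constrained program, AMO-EG, still gives an approximate CEEI if each buyer has more approximate twins than there are copies of any item. They deduced that it does so with high probability in large markets sampled from a low rank model. Their proofs assume that values are bounded away from zero, and their large market theorem gives no rate. For markets without twins, the best guarantee we know of is that each buyer gets half of the utility she could buy at the program's prices \cite{gtv}.

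Our main contribution is an inequality that holds in every AMO market. If the valuation matrix has rank at most $d\ge2$ and supplies are at most an integer $s$, then the relative regrets in AMO-EG satisfy
\[
\sum_i \Reg_i^{(d-1)/2}\le (2s-1)\,8^{d-1}.
\]
The right side does not involve the number of buyers $N$, the number of items, or the range of the values. The market may be adversarial and may contain no twins at all. We also construct markets showing that the exponent and the linear dependence on $s$ are optimal. For $d\ge3$ and even $s$ dividing $N$, this determines the worst-case average regret up to an absolute constant: it is $(s/N)^{2/(d-1)}$, and it vanishes exactly when $d=o(\log(N/s))$.

The inequality allows a few buyers to have large regret, and in AMO-EG this can happen. We show that it can be repaired by changing the weights of a bounded number of buyers in the objective. For fixed rank, supply bound and accuracy, polynomially many convex programs therefore give a CEEI that is approximate for \emph{every} buyer. We then turn to incentives and find the worst-case rate, for $d\ge3$, at which the average gain from misreporting vanishes.

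\section{Related Work}
The closest work is \cite{kp}, from which we take the model and the idea that an unconstrained competitor keeps a price near a constrained buyer's bid. Garg, Tao and V\'egh \cite{gtv} prove the factor $2$ regret bound for all concave utilities, extending an envy bound of Tr\"obst and Vazirani \cite{tv}. For a class containing the separable utilities they also show that max Nash welfare gives each buyer half of her utility in any equilibrium. In AMO markets of bounded rank and supply, we bring both factors arbitrarily close to $1$ for all but a bounded number of buyers. Jalota, Pavone, Qi and Ye \cite{jpqy} obtain equilibria under linear constraints from a fixed point of perturbed EG weights. We use that idea, and show that few weights need to change.

Equilibria for separable piecewise linear concave utilities can be computed efficiently with a fixed number of buyers or items \cite{dk}. In general, constant regret is PPAD-hard for the related class of capped linear utilities under the PCP-for-PPAD conjecture \cite{dfhm}, a proof of which appears in \cite{openai}. Constant error algorithms are known for matching markets \cite{lty}, and low rank approximation is used to compress linear markets in \cite{abstractions}. Strategy proofness in the large \cite{ab} is shown for CEEI with a fixed set of items in \cite{pk} and for AMO-EG in \cite{kp}. Nguyen \cite{nguyen} studies incentives in a different mechanism, based on random budgets.

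Our geometric lemma adapts the method of Nasz\'odi, Nazarov and Ryabogin \cite[Lemma 7]{nnr}, who pair cones in a convex body with cones in its polar in order to approximate the body by a polytope (see also \cite{afm}). The principle that few points approximate the top several values of every linear function is familiar from robust coresets \cite{ahy}. Our comparison lemma is a quantitative form of the monotonicity arguments in \cite{pacing,kp,gtv}.

\section{Theory}
There are $N$ \textbf{buyers} and $M$ \textbf{items}. Item $j$ has supply $s_j>0$, and $s$ is an integer with $s\ge\max_j s_j$. Buyer $i$ has a nonzero valuation $v_i\in\R^M_+$. An \textbf{allocation} is a matrix $x\in[0,1]^{N\times M}$ with $\sum_i x_{ij}\le s_j$ for all $j$. Fractional entries represent lotteries. We write $z_+=\max(z,0)$.

\begin{defn}
An allocation $x$ and prices $p\ge0$ are \textbf{clearing} if $p\cdot x_i\le1$ for all $i$ and every item with a positive price is sold out. The \textbf{regret} of buyer $i$ is
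\[
\Reg_i=\frac{\max\{v_i\cdot y:\ y\in[0,1]^M,\ p\cdot y\le 1\}}{v_i\cdot x_i}-1 .
\]
A clearing pair in which all regrets are zero is a \textbf{CEEI}.
\end{defn}

Multiplying $\Reg_i$ by $v_i\cdot x_i$ gives the additive error used in \cite{kp}. In a clearing pair each buyer can afford every other buyer's bundle. So regret also bounds envy: $v_i\cdot x_k\le(1+\Reg_i)\,v_i\cdot x_i$ for all $k$.

\subsection{At Most One EG}
The AMO-EG program maximizes $\sum_i\log(v_i\cdot x_i)$ over allocations. The optimal utilities $u_i$ are positive and unique. Any solution, with any optimal multipliers of the supply constraints as prices, is clearing. Regret refers to such a pair unless we say otherwise. We call $b_{ij}=v_{ij}/u_i$ the \textbf{bid} of buyer $i$ on item $j$.

\begin{defn}
For an integer $t\ge1$, let $q_{ij}(t)$ be the $t$-th largest of the bids $b_{kj}$ with $k\ne i$, or $0$ if $N\le t$. The \textbf{margin} $\mu_i(t)$ is the least $\mu\in[0,1]$ such that $q_{ij}(t)\ge(1-\mu)b_{ij}$ for all items $j$.
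\end{defn}

A buyer has a small margin if on each item she has $t$ competitors who bid almost as much as she does. The competitors may change from item to item, and none has to resemble her. To compare with twins, call $k$ a \textbf{$\gamma$-twin} of $i$ if $v_i\le c\,v_k\le\gamma v_i$ for some $c>0$.

\begin{theorem}\label{thm:margin}
In AMO-EG the following hold for every buyer $i$.
\begin{enumerate}
\item[(a)] Her regret and her unspent budget are both at most $\mu_i(s)$.
\item[(b)] For every CEEI $(x^*,p^*)$ we have $u_i\ge(1-\mu_i(s))\,v_i\cdot x_i^*$.
\item[(c)] If $t$ other buyers are $\gamma$-twins of $i$, then $\mu_i(t)\le1-1/\gamma$.
\end{enumerate}
\end{theorem}

This contains the twin theorem of \cite{kp}. Suppose, as they do, that all values are at least $v^{\downarrow}>0$. If $\|v_i-v_k\|_\infty\le\eps$, then $k$ is a $(1+\eps/v^{\downarrow})^2$-twin of $i$. So a buyer with $s$ such twins has regret at most $2\eps/v^{\downarrow}$, whether or not anyone else has twins. All proofs are in the Appendix.

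\subsection{Low Rank Markets}
The \textbf{rank} of a market is the rank of the matrix $(v_{ij})$. Rank at most $d$ means that $v_{ij}=\theta_i\cdot\psi_j$ for some $\theta_i,\psi_j\in\R^d$. These vectors may have negative coordinates. The following is our main result.

\begin{theorem}\label{thm:main}
In every market of rank at most $d$, where $d\ge2$, AMO-EG satisfies
\[
\sum_{i=1}^N\Reg_i^{(d-1)/2}\ \le\ \sum_{i=1}^N\mu_i(s)^{(d-1)/2}\ \le\ (2s-1)\,8^{d-1}.
\]
Hence at most $2s(64/\eps)^{(d-1)/2}$ buyers have regret $\eps$ or more. If $d\ge3$, the average regret is at most $64(2s/N)^{2/(d-1)}$. Both conclusions also hold for the margins $\mu_i(s)$.
\end{theorem}

For example, in rank $3$ the total regret is at most $128s$ however many buyers there are. The theorem also gives a rate for sampled markets. Fix the items, let $d\ge3$, and draw the $\theta_i$ independently from any one distribution on $\R^d$ that gives nonnegative, nonzero valuations. The margins are identically distributed, so each buyer has expected regret at most $64(2s/N)^{2/(d-1)}$.

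The intuition is geometric. Bids are linear functions of the points $\theta_i/u_i\in\R^d$. We can split the buyers with positive margin into $2s-1$ classes so that each point sticks out, by its margin, from the convex hull of the rest of its class. A point that sticks out by $\mu$ accounts for a share of order $\mu^{(d-1)/2}$ of the volume of the symmetrized hull or of its polar. These shares do not overlap, so their sum is bounded.

Neither a better analysis nor a better choice of prices can improve the rate.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $s$ be even, and let $N$ be a multiple of $s$. There is a market with $N$ buyers, vectors $\theta_i,\psi_j\in\R^d_+$ and integer supplies at most $s$ with the following property. The AMO-EG allocation is unique, and at any prices that make it clearing, at least half of the buyers have regret at least $\frac1{128}(s/N)^{2/(d-1)}$.
\end{theorem}

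In these markets the sum in Theorem~\ref{thm:main} is at least $\frac s2\,128^{-(d-1)/2}$, and with any smaller positive exponent it is unbounded in $N$. For $d\ge3$ and such $s,N$, the worst-case average regret lies between $1/256$ and $128$ times $(s/N)^{2/(d-1)}$. These constants do not depend on $d$, which gives the threshold $d=o(\log(N/s))$.

\subsection{A Guarantee for Every Buyer}
Exceptional buyers do not disappear as the market grows. Take the market of Theorem~\ref{thm:lower} with $d=2$ and $N=s$. Add any number of buyers who value only one new item, which is worthless to the others. The rank is at most $3$, and the lower bound on the original buyers' regret persists.

We can remove the exceptions with the \textbf{weighted} program, which maximizes $\sum_iw_i\log(v_i\cdot x_i)$ for weights $w_i>0$. Its bids are $b_{ij}=w_iv_{ij}/u_i$, where $u_i$ is again the optimal utility. Let $p_j(w)$ be the $\lceil s_j\rceil$-th largest bid on item $j$, or $0$ if $s_j>N$.

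\begin{theorem}\label{thm:all}
Let the market have rank at most $d$, where $d\ge2$, and let $\eps\in(0,1]$. There are weights $w_i\in[1,2/\eps]$, each an integer power of $1+\eps^2/8$, such that:
\begin{enumerate}
\item[(a)] at most $k=2s(24/\eps)^{d-1}$ weights differ from $1$;
\item[(b)] every solution of the weighted program is clearing at the prices $p(w)/(1+\eps/2)$, and at these prices every buyer has regret at most $\eps$.
\end{enumerate}
\end{theorem}

There are $(2N/\eps)^{O(k)}$ candidate weight vectors. Each can be tested by solving one convex program and $N$ fractional knapsack problems. For fixed $d$, $s$ and $\eps$ this is polynomially many programs, although the exponent is too large for practical use.

\subsection{Strategy Proofness for AMO-EG}
Fix the reports of all buyers other than $i$ at their valuations. Let $\hat u_i$ be the supremum of the true utility of $i$ over all nonzero reports in $\R^M_+$ and all resulting AMO-EG allocations. Her report need not preserve the rank. Her \textbf{gain} from misreporting is $\Gain_i=1-u_i/\hat u_i$. This is an ex post quantity, since she may tailor her report to everyone else's.

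\begin{theorem}\label{thm:ic}
In every market, $\Gain_i\le\mu_i(s+h)+1/h$ for all buyers $i$ and integers $h\ge1$. If the rank is at most $d$, where $d\ge2$, and $\eps\in(0,1]$, then at most $2(s+3/\eps)(128/\eps)^{(d-1)/2}$ buyers have gain $\eps$ or more. If also $d\ge3$, the average gain is at most
\[
128\,(s/N)^{2/(d-1)}+257\,N^{-2/(d+1)}.
\]
Both terms are needed. In the markets of Theorem~\ref{thm:lower}, half of the buyers have gain at least $\frac1{256}(s/N)^{2/(d-1)}$. For every $d\ge2$ there are markets of rank at most $d$, with unit supplies and arbitrarily large $N$, in which half of the buyers have gain at least $\frac1{585}N^{-2/(d+1)}$.
\end{theorem}

With unit supplies the AMO constraints are redundant. So for $d\ge3$, the worst-case average gain in ordinary linear CEEI markets of rank at most $d$ has order $N^{-2/(d+1)}$.

\subsection{Generality of the Regret Bound}\label{sec:general}
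Theorem~\ref{thm:main} extends in two ways. First, it holds in the more general model of \cite{kp}, where budgets are arbitrary, items are partitioned into groups, and a buyer takes at most one unit from each group. There the program is weighted by the budgets, regret is measured at each buyer's own budget, and $s$ must bound the total supply of each group. Second, the rank need only be approximate. If $(1-\eta)\tilde v\le v\le\tilde v$ entrywise, for some $\eta\in[0,1)$ and some matrix $\tilde v$ of rank at most $d$, then the regret bounds hold for $(\Reg_i-\eta)_+$.

\section{Conclusion}
Bounded rank and bounded supply suffice for AMO-EG to be close to a CEEI for all but a bounded number of buyers, and we have determined the worst-case rate. Two questions remain. Can the weights of Theorem~\ref{thm:all} be found with a number of convex programs that does not depend on $N$? Is there a polynomial time approximation scheme in fixed rank when supplies are unrestricted?

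\appendix
\section{Eisenberg-Gale with Weights}
We work with the weighted program. AMO-EG is the case $w_i=1$. Strict concavity of the logarithm makes the optimal utilities $u_i$, and hence the bids $b_i=w_iv_i/u_i$, unique. The KKT conditions say that an allocation $x$ with positive utilities is optimal, with supply multipliers $p\ge0$, if and only if the bids computed from $x$ satisfy:
\begin{enumerate}
\item[(K1)] each $x_i$ maximizes $(b_i-p)\cdot y$ over $y\in[0,1]^M$;
\item[(K2)] every item with $p_j>0$ is sold out.
\end{enumerate}
Multipliers for one solution are multipliers for all solutions. By (K1), $x_{ij}>0$ implies $b_{ij}\ge p_j$, and $x_{ij}<1$ implies $b_{ij}\le p_j$. Since $b_i\cdot x_i=w_i$, the \textbf{rent} of buyer $i$ can be written in three ways:
\begin{equation}\label{eq:rent}
r_i:=\sum_j(b_{ij}-p_j)_+=(b_i-p)\cdot x_i=w_i-p\cdot x_i .
\end{equation}
In particular $p\cdot x_i\le w_i$, so AMO-EG is clearing. Condition (K1) also gives
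\begin{equation}\label{eq:value}
b_i\cdot y\le p\cdot y+r_i\qquad\text{for all }y\in[0,1]^M.
\end{equation}

\subsection{Helper lemmas}
Margins for the weighted program are defined from its own bids.

\begin{lemma}\label{lem:rent}
For every buyer, $r_i\le\mu_i(s)\,w_i$.
\end{lemma}
\begin{proof}
If $N\le s$ then $\mu_i(s)=1$ and the claim follows from \eqref{eq:rent}. Otherwise, consider an item with $x_{ij}>0$. At most $s-1$ other buyers hold a full unit of it. So one of the $s$ highest other bidders, say $k$, has $x_{kj}<1$. Then $p_j\ge b_{kj}\ge(1-\mu_i(s))b_{ij}$. Multiplying by $x_{ij}$ and summing gives $p\cdot x_i\ge(1-\mu_i(s))w_i$.
\end{proof}

The next lemma limits how far bids can fall when some buyers behave arbitrarily.

\begin{lemma}\label{lem:compare}
Let $(x,p)$ solve the program with weights $w$, and put $\alpha_k=u_k/w_k$. Let $x'$ be an allocation, let $p'\ge0$, and let $T$ be a set of buyers. Suppose that for each $k\in T$ there is $\alpha_k'\ge0$ such that $x_k'$ maximizes $(v_k-\alpha_k'p')\cdot y$ over $[0,1]^M$ and $v_k\cdot x_k'\ge w_k\alpha_k'$. Then
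\[
\sum_{k\in T}w_k\Big(\frac{\alpha_k'}{\alpha_k}-1\Big)_+\le\sum_{k\notin T}w_k .
\]
\end{lemma}
\begin{proof}
Let $S=\{k\in T:\alpha'_k>\alpha_k\}$. For $k\in S$, the identity $b_k=v_k/\alpha_k$ and (K1) give
\[
w_k(\alpha_k'/\alpha_k-1)\le b_k\cdot(x_k'-x_k)\le p\cdot(x_k'-x_k).
\]
Since $p\cdot x_k\le w_k$ for all $k$, it is enough to show that for each item with $p_j>0$,
\begin{equation}\label{eq:item}
\sum_{k\in S}(x'_{kj}-x_{kj})\le\sum_{k\notin T}x_{kj}.
\end{equation}
This is clear unless some $k\in S$ has $x'_{kj}>x_{kj}$. In that case $x'_{kj}>0$ and $x_{kj}<1$, so $\alpha_k'p_j'\le v_{kj}\le\alpha_kp_j$. Hence $p_j'<p_j$. Now any $l\in T\setminus S$ with $x_{lj}>0$ has $v_{lj}\ge\alpha_lp_j>\alpha_l'p_j'$, which forces $x'_{lj}=1$. Thus $x'_{lj}\ge x_{lj}$ for all $l\in T\setminus S$. Item $j$ is sold out in $x$, so
\[
\sum_{k\in S}x'_{kj}\le s_j-\sum_{l\in T\setminus S}x_{lj}=\sum_{k\in S}x_{kj}+\sum_{k\notin T}x_{kj},
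\]
which is \eqref{eq:item}.
\end{proof}

\subsection{Regret bounds}
\subsubsection*{Proof of Theorem~\ref{thm:margin}}
(a) With unit weights, $r_i$ is the unspent budget. By \eqref{eq:value}, any affordable $y$ has $v_i\cdot y/u_i\le1+r_i$. Lemma~\ref{lem:rent} gives $r_i\le\mu_i(s)$.

(b) We may assume $N>s$. Let $\alpha_k^*\ge0$ be a multiplier of the budget constraint in the demand linear program of buyer $k$ at prices $p^*$. Then $x_k^*$ maximizes $(v_k-\alpha^*_kp^*)\cdot y$ over $[0,1]^M$. Comparing with $y=0$ and using complementary slackness gives $v_k\cdot x_k^*\ge\alpha_k^*\,p^*\cdot x_k^*=\alpha_k^*$. Lemma~\ref{lem:compare}, with $T$ the set of all buyers, yields $\alpha_k^*\le u_k$ for all $k$.

If $x^*_{ij}>0$, one of the $s$ highest other AMO-EG bidders on $j$, say $k$, has $x^*_{kj}<1$. Then $v_{kj}\le\alpha_k^*p_j^*\le u_kp_j^*$, so $p_j^*\ge b_{kj}\ge(1-\mu_i(s))b_{ij}$. Therefore $1\ge p^*\cdot x_i^*\ge(1-\mu_i(s))\,v_i\cdot x_i^*/u_i$.

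(c) It suffices to show $b_k\ge b_i/\gamma$ for each $\gamma$-twin $k$. There is $c>0$ with $b_i\le c\,b_k\le\gamma b_i$, and we are done if $c\le\gamma$. Suppose $c>\gamma$. Then $b_{ij}>b_{kj}$ whenever $b_{kj}>0$. For any item with $b_{kj}x_{kj}>0$ we get $b_{ij}>b_{kj}\ge p_j$, so $x_{ij}=1$. Hence $1=b_i\cdot x_i>b_k\cdot x_k=1$, a contradiction. \qed

\subsection{Large-market results}
For a convex body $Z\subset\R^n$ with $0$ in its interior, let $Z^\circ=\{y:y\cdot z\le1\text{ for all }z\in Z\}$ be its polar. We use two classical estimates. The first is the Blaschke--Santal\'o inequality (see \cite[Theorem 1.1]{kuperberg}): if $Z=-Z$, then
\begin{equation}\label{eq:santalo}
\vol(Z)\vol(Z^\circ)\le\frac{\pi^n}{\Gamma(n/2+1)^2}\le\frac{(2\pi)^n}{n!}.
\end{equation}
The second is the reverse inequality, which needs no symmetry:
\begin{equation}\label{eq:mahler}
\vol(Z)\vol(Z^\circ)\ge\frac{(\pi/4)^n}{n!}.
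\end{equation}
To get this form, apply Kuperberg's bound $\vol(L)\vol(L^\circ)\ge\pi^n/n!$ for symmetric bodies \cite[Corollary 1.6]{kuperberg} to $L=Z-Z$. We have $L^\circ\subset Z^\circ$, and $\vol(L)\le4^n\vol(Z)$ by \cite{rs}.

The volume product estimate in the next proof follows \cite[Lemma 7]{nnr}. We arrange the regions to be disjoint on both the primal and the polar side, so that different depths $\eps_i$ can be summed.

\begin{lemma}\label{lem:geometry}
Let $d\ge2$. Suppose that $a_1,\dots,a_n,y_1,\dots,y_n\in\R^d$ and $\eps_1,\dots,\eps_n\in(0,1]$ satisfy $a_i\cdot y_i=1$, and $|a_k\cdot y_i|\le1-\eps_i$ for $k\ne i$. Then $\sum_i\eps_i^{(d-1)/2}\le8^{d-1}$.
\end{lemma}
\begin{proof}
If the $a_i$ span a line, the hypothesis gives $\|a_k\|<\|a_i\|$ for all $k\neq i$, so $n=1$. If they span a space of dimension $d'\ge2$, project the $y_i$ onto it. The claim for $d'$ implies the claim for $d$. So we may assume that $K=\conv\{\pm a_1,\dots,\pm a_n\}$ has nonempty interior. Its $2n$ generators $\pm a_i$ are distinct.

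\emph{Disjoint caps.} Put $h_i=\eps_i/2$ and $C_i=\{z\in K:z\cdot y_i>1-h_i\}$. Every generator $g\ne a_i$ has $g\cdot y_i\le1-2h_i$. So any representation of a point of $C_i$ as a convex combination of generators puts weight more than $1/2$ on $a_i$. It follows that the $2n$ sets $\pm C_i$ are pairwise disjoint.

\emph{Two regions for each $i$.} Apply an invertible linear map to the $a$'s and its inverse transpose to the $y$'s so that $a_i=y_i=(0,\dots,0,1)$. This preserves the product of the volume of a subset of $K$ and the volume of a subset of $K^\circ$. In these coordinates let $Z=\{z\in\R^{d-1}:(z,1-h_i)\in K\}$. This convex body has $0$ in its interior, because $(1-h_i)a_i$ is interior to $K$. Define
\[
P_i=\conv\big(\{0,a_i\}\cup(Z\times\{1-h_i\})\big),\qquad
Q_i=\conv\big(\{0\}\cup(h_iZ^\circ\times\{1\})\big).
\]
Their volumes are $\vol(Z)/d$ and $h_i^{d-1}\vol(Z^\circ)/d$. By \eqref{eq:mahler} in dimension $d-1$,
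\begin{equation}\label{eq:product}
\vol(P_i)\vol(Q_i)\ge\frac{(\pi\eps_i/8)^{d-1}}{d\cdot d!}.
\end{equation}

Clearly $P_i\subset K$. Every interior point of $P_i$ is a positive multiple of a point of $P_i$ at height more than $1-h_i$. So the ray from $0$ through that point leaves $K$ at a point of $C_i$.

Next take $y=(\zeta,1)$ with $\zeta\in h_iZ^\circ$, so that $a_i\cdot y=1$. For a generator $g\ne a_i$, the segment from $a_i$ to $g$ passes through a point $(z,1-h_i)$ with $z\in Z$. The inner product of this point with $y$ is $z\cdot\zeta+1-h_i\le1$. By linearity along the segment, $g\cdot y\le1$. Thus $Q_i\subset K^\circ$, and every $y\in Q_i$ attains its maximum over $K$ at $a_i$.

\emph{Summing.} Return to the original coordinates. The $2n$ sets $\pm P_i$ have disjoint interiors, because the caps are disjoint. Two of the sets $\pm Q_i$ can meet only in a hyperplane $\{y:g\cdot y=g'\cdot y\}$, where $g\ne g'$ are generators. By Cauchy--Schwarz and \eqref{eq:santalo},
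\[
2\sum_i\sqrt{\vol(P_i)\vol(Q_i)}\le\sqrt{\vol(K)\vol(K^\circ)}\le\frac{(2\pi)^{d/2}}{\sqrt{d!}}.
\]
With \eqref{eq:product} this gives $\sum_i\eps_i^{(d-1)/2}\le\sqrt{\pi d/2}\;4^{d-1}\le8^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:margins}
Let $b$ be a nonnegative $N\times M$ matrix of rank at most $d$, where $d\ge2$. For every integer $t\ge1$ its margins satisfy $\sum_i\mu_i(t)^{(d-1)/2}\le(2t-1)8^{d-1}$. Consequently at most $2t(64/\eps)^{(d-1)/2}$ of them are $\eps$ or more, and for $d\ge3$ their average is at most $64(2t/N)^{2/(d-1)}$.
\end{lemma}
\begin{proof}
Write $b_{ij}=a_i\cdot\psi_j$ with vectors in $\R^d$, and let $I=\{i:\mu_i(t)>0\}$. For $i\in I$ choose an item $j=j(i)$ with $b_{ij}>0$ and $q_{ij}(t)=(1-\mu_i(t))b_{ij}$. Draw an arc from $i$ to each other $k\in I$ with $b_{kj}>q_{ij}(t)$.

Out-degrees are at most $t-1$. So every nonempty subgraph of the underlying undirected graph has a vertex of degree at most $2t-2$, and the graph has a proper coloring with $2t-1$ colors. Put $y_i=\psi_{j(i)}/b_{ij(i)}$. Then $a_i\cdot y_i=1$, and $0\le a_k\cdot y_i\le1-\mu_i(t)$ for distinct $i,k$ of the same color. Applying Lemma~\ref{lem:geometry} to each color class proves the first claim. The other two follow from Markov's inequality and Jensen's inequality.
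\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main} and its extensions}
The bid matrix is the valuation matrix with its rows rescaled, so it has rank at most $d$. The theorem follows from Theorem~\ref{thm:margin}(a) and Lemma~\ref{lem:margins} with $t=s$.

For the first extension in Section~\ref{sec:general}, let $w_i$ be the budget of $i$ and replace $[0,1]^M$ in (K1) by the set of bundles that respect the groups. Define $r_i=(b_i-p)\cdot x_i$, so that \eqref{eq:value} holds for these bundles and $\Reg_i\le r_i/w_i$. If $x_{ij}>0$, at most $s-1$ other buyers hold a full unit from the group of $j$. Any buyer $k$ who does not could increase $x_{kj}$, so $b_{kj}\le p_j$. The proof of Lemma~\ref{lem:rent} now gives $\Reg_i\le\mu_i(s)$, and Lemma~\ref{lem:margins} applies as before.

For the second extension, let $\tilde\mu_i$ be the margins of the matrix with rows $w_i\tilde v_i/u_i$. Then $q_{ij}(s)\ge(1-\eta)(1-\tilde\mu_i(s))b_{ij}$, so $\Reg_i\le\mu_i(s)\le\eta+\tilde\mu_i(s)$. Apply Lemma~\ref{lem:margins} to $\tilde\mu$. \qed

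\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\emph{The clusters.} Given $n\ge1$, put $\rho=n^{-1/(d-1)}/8$ and $\eps=\rho^2$. Take a maximal $4\rho$-separated subset of the nonnegative part of the unit ball of $\R^{d-1}$. Balls of radius $4\rho$ around its points cover that part, so it has at least $2^{-(d-1)}(4\rho)^{-(d-1)}=n$ points. Appending a coordinate to each, we obtain unit vectors $e_1,\dots,e_n\in\R^d_+$ at pairwise distance at least $4\rho$.

For each $c\in\{1,\dots,n\}$ there is a coordinate vector $z$ with $z\cdot e_c\le1/\sqrt2$. Let $f_c$ be the unit vector in the direction of $z-(z\cdot e_c)e_c$, and let $g_c=e_c+\rho f_c$. This is a nonnegative combination of $e_c$ and $z$, so $g_c\in\R^d_+$. We have
\[
e_c\cdot e_c=e_c\cdot g_c=1,\qquad g_c\cdot g_c=1+\eps .
\]
Call $\{e_c,g_c\}$ a cluster. Vectors $a,a'$ from different clusters are at distance at least $2\rho$, so
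\begin{equation}\label{eq:cross}
a\cdot a'=\tfrac12\big(\|a\|^2+\|a'\|^2-\|a-a'\|^2\big)\le1-\eps .
\end{equation}
For each $c$, the market has $m$ buyers with vector $e_c$ (type E), $m$ buyers with vector $g_c$ (type G), one item with vector $e_c$ and one item with vector $g_c$.

\emph{The solution.} Take $m=s/2$ and $n=N/s$, so that $\eps=\frac1{64}(s/N)^{2/(d-1)}$. Item $g_c$ has supply $2m$ and item $e_c$ has supply $m$. Give each buyer of cluster $c$ one unit of $g_c$. Give $(1+\eps)/2$ of $e_c$ to each of its type E buyers, and $(1-\eps)/2$ to each of its type G buyers. Everyone has utility $u=(3+\eps)/2$.

Price every item at $1/u$. Within a cluster all bids equal the price, except the bids of type G on $g_c$, which exceed it. By \eqref{eq:cross}, bids across clusters are strictly below the price. So (K1) and (K2) hold. Every optimal allocation satisfies them at these prices. It therefore stays within clusters and sells out $g_c$, which gives each buyer one unit of that item. Uniqueness of the utilities determines the rest.

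A type G buyer values the bundle of a type E buyer of her cluster at $u+\eps$. She can afford that bundle at any clearing prices, so her regret is at least $\eps/u\ge\eps/2$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:all}}
\emph{Prices.} By (K1) and (K2), column $j$ of any solution maximizes $\sum_ib_{ij}z_i$ over $z\in[0,1]^N$ with $\sum_iz_i\le s_j$. By linear programming duality, the valid multipliers $p_j$ are the minimizers of $s_j\tau+\sum_i(b_{ij}-\tau)_+$ over $\tau\ge0$. The order statistic $p_j(w)$ is such a minimizer. We use these multipliers throughout, and write $b(w)$ and $r(w)$ for the bids and rents.

\emph{Monotonicity.} Let $w'\ge w$. Apply Lemma~\ref{lem:compare} to the solution for $w'$, with $T$ the set of all buyers and $\alpha'_k=u'_k/w'_k$. It gives $b(w')\ge b(w)$. Also $b(\lambda w)=\lambda b(w)$ for $\lambda>0$. Hence
\begin{equation}\label{eq:stable}
w\le w'\le\lambda w\quad\Longrightarrow\quad b(w)\le b(w')\le\lambda b(w)\ \text{ and }\ p(w)\le p(w')\le\lambda p(w).
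\end{equation}
Together with homogeneity, this shows that $b(w)$ and $p(w)$ are continuous. By \eqref{eq:rent}, so is $r(w)$.

\emph{A fixed point.} Put $W=2/\eps$ and $\delta=\eps^2/8$. By Brouwer's theorem there is $w^*\in[1,W]^N$ with $w_i^*=\min\{W,1+r_i(w^*)\}$ for all $i$. Stars will denote quantities for $w^*$. By \eqref{eq:rent}, $p^*\cdot x_i^*\le1$, with equality if $w_i^*<W$.

Let $w_i$ be $w_i^*$ rounded down to a power of $1+\delta$. Lemma~\ref{lem:rent} gives $w_i^*-1\le r_i^*\le\mu_i^*(s)w_i^*$. So $w_i>1$ implies $\mu_i^*(s)\ge\delta/(1+\delta)\ge\eps^2/9$. By Lemma~\ref{lem:margins} this happens for at most $2s(24/\eps)^{d-1}$ buyers, which proves (a).

\emph{The effect of rounding.} Let $x$ be any solution for $w$. By \eqref{eq:stable}, $b\le b^*\le(1+\delta)b$ and $p\le p^*\le(1+\delta)p$. Using \eqref{eq:value} in each of the two programs,
\[
r_i^*-r_i\le(b_i^*-b_i)\cdot x_i^*\le\delta W,\qquad r_i-r_i^*\le(p^*-p)\cdot x_i\le\delta W .
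\]
Also $|w_i-w_i^*|\le\delta W$, so \eqref{eq:rent} gives $|p\cdot x_i-p^*\cdot x_i^*|\le2\delta W=\eps/2$. Thus $x$ is clearing at the prices $p/(1+\eps/2)$. A bundle $y$ that is affordable at these prices has $p\cdot y\le1+\eps/2$. By \eqref{eq:rent} and \eqref{eq:value},
\[
\Reg_i\le\frac{1+\eps/2-p\cdot x_i}{w_i}.
\]
If $w_i^*<W$, then $p\cdot x_i\ge1-\eps/2$ and the right side is at most $\eps$. If $w_i^*=W$, it is at most $(1+\eps/2)(1+\delta)/W\le\frac32\cdot\frac98\cdot\frac\eps2<\eps$. This proves (b). \qed

\section{Incentive results}
\subsubsection*{Proof of Theorem~\ref{thm:ic}}
\emph{The bound for one buyer.} Put $\mu=\mu_i(s+h)$, computed from the truthful bids. We may assume $N>s+h$, since otherwise $\mu=1$. Let $(x',p')$ be an AMO-EG solution after a misreport by $i$, and let $u_k'=v_k\cdot x_k'$ for $k\ne i$. Lemma~\ref{lem:compare}, with $T$ the other buyers and $\alpha_k'=u_k'$, gives
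\[
\sum_{k\ne i}(u_k'/u_k-1)_+\le1 .
\]
So fewer than $h$ other buyers have $u_k'>(1+1/h)u_k$.

Suppose $x'_{ij}>0$. Fewer than $s$ other buyers have $x'_{kj}=1$. Among the $s+h$ highest other truthful bidders on $j$, some $k$ therefore has both $x'_{kj}<1$ and $u_k'\le(1+1/h)u_k$. For this buyer,
\[
p_j'\ge\frac{v_{kj}}{u_k'}\ge\frac{b_{kj}}{1+1/h}\ge\frac{1-\mu}{1+1/h}\,b_{ij}\ge(1-\mu-1/h)\,b_{ij}.
\]
Since $p'\cdot x_i'\le1$, we get $u_i\ge(1-\mu-1/h)\,v_i\cdot x_i'$. Hence $\Gain_i\le\mu+1/h$.

\emph{Counting and averaging.} Take $h=\lceil2/\eps\rceil\le3/\eps$. A gain of $\eps$ or more implies $\mu_i(s+h)\ge\eps/2$, and Lemma~\ref{lem:margins} gives the stated count. For the average, take $h=\lceil N^{2/(d+1)}\rceil\le2N^{2/(d+1)}$. Since $2/(d-1)\le1$, Lemma~\ref{lem:margins} bounds the average gain by
\[
64\Big(\frac{2s}{N}\Big)^{\frac2{d-1}}+64\Big(\frac{2h}{N}\Big)^{\frac2{d-1}}+\frac1h\le128\Big(\frac sN\Big)^{\frac2{d-1}}+257\,N^{-\frac2{d+1}}.
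\]

\emph{The first term is needed.} In the market of Theorem~\ref{thm:lower}, let a type G buyer of cluster $c$ report the vector $e_c$. Put $z=\frac12+\frac{(m-1)\eps}{2m}$. Give $z$ of item $e_c$ to each of the $m+1$ buyers who report $e_c$, and $z-\eps$ to each of the other $m-1$ buyers of the cluster. Leave the rest of the allocation unchanged. Item $e_c$ is sold out, and all reported utilities in the cluster equal $u'=1+z=u-\eps/(2m)$.

Price both items of the cluster at $1/u'$. Since $(1-\eps)u<u'<u$, bids across clusters remain strictly below prices. So this is the unique optimum, by the same argument as before. The true utility of the deviator is $u'+\eps$, which lies between $u+\eps/2$ and $2$. Her gain is at least $\eps/4=\frac1{256}(s/N)^{2/(d-1)}$.

\emph{The second term is needed.} Use the same clusters with any $n$, but take unit supplies and $m=\lceil1/\eps\rceil$, so that $N=2mn$. Under truthful reports, price all items at $m$. Let each type E buyer spend her budget on the item $e_c$ of her cluster, and each type G buyer on $g_c$. Conditions (K1) and (K2) hold, and type E buyers have utility $1/m$.

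Now let a type E buyer of cluster $c$ report the vector
\[
\Big(m-\frac14-\frac1{2\eps}\Big)e_c+\frac1{2\eps}\,g_c .
\]
Both coefficients are positive. Her reported values are $m-\frac14$ for $e_c$, $m+\frac14$ for $g_c$, and less than $m$ for all other items. Change the prices of $e_c$ and $g_c$ to $m-\frac14$ and $m+\frac14$. Let her spend $\frac34$ on $e_c$ and $\frac14$ on $g_c$, while everyone else spends as before. All items are sold out, and every buyer bids the price on the items she buys.

All remaining bids are strictly below prices. Indeed, the other type E buyers of the cluster bid $m-\frac14$ on $g_c$ and less on outside items. Its type G buyers bid at most $(m+\frac14)/(1+\eps)<m-\frac14$ on items other than $g_c$. Buyers of other clusters bid at most $(1-\eps)m\le m-1$ outside their clusters. The one exception is the tie between a type E buyer and the item $g_{c'}$ in another cluster $c'$, which is consistent with (K1) and does not involve cluster $c$.

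So this allocation is optimal. In every optimum, the other buyers of cluster $c$ receive only their own item, in amounts fixed by their utilities, and the deviator receives the remainder of both items. Her true utility is
\[
\frac{3/4}{m-1/4}+\frac{1/4}{m+1/4}=\frac{m+1/8}{m^2-1/16}\ge\frac1m\Big(1+\frac1{8m}\Big).
\]
Her gain is at least $1/(8m+1)\ge1/(9m)$. Finally, $m=\lceil64n^{2/(d-1)}\rceil$ gives $N\ge n^{(d+1)/(d-1)}$, so $m\le65n^{2/(d-1)}\le65N^{2/(d+1)}$. Every type E buyer therefore has gain at least $\frac1{585}N^{-2/(d+1)}$. \qed

\end{document}
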